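# Lower Bounds for Spatial Birth-and-death Samplers: How Far Can the Constant Death Rate Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Van Lieshout's annealing algorithm for object recognition uses a family of spatial birth-and-death processes that runs from constant birth rate ($k=0$) to constant death rate ($k=1$). We determine how much can be gained by taking $k<1$. For locally stable densities with finite interaction range, the constant birth rate improves the relaxation time at most by additive and multiplicative constants, uniformly in the temperature, the data and the image size. If the number of objects is locally bounded and the density is inhibitory, the same holds for every $k$. For locally bounded models without inhibition, an intermediate $k$ can reduce a large relaxation time to its power $\min(k,1-k)$, and no further. A Strauss model with Gaussian noise attains this bound, including its dependence on the image size. On finite object spaces we deduce sharp inequalities between the critical cooling constants.

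*AMS Mathematics Subject Classification:* 60G55, 60J27, 60J76, 65C05.

*Keywords & Phrases:* Bochner identity, Markov object processes, relaxation time, spatial birth-and-death processes, stochastic annealing.

## Introduction

In [11], Van Lieshout computed maximum a posteriori (MAP) estimates of object configurations by annealing a spatial birth-and-death process. If $\lambda$ is the conditional intensity of the tempered posterior, objects are born at rate $\lambda^k$ and die at rate $\lambda^{k-1}$, where $k\in[0,1]$ is chosen by the user. Following Ripley [15] and Møller [13], she preferred $k=1$, on heuristic and experimental grounds. The choice $k=0$ has also been used for object extraction [3]. We ask whether the algorithm can be improved by changing $k$, and by how much.

Spectral gap estimates for the constant death rate process are available under conditions on the activity and the potential [1, 5, 9, 10]. The general comparisons between different rates that we know of order the rates pointwise, as Peskun [14] did. In this way Choi [2] showed that certain unbounded rates accelerate annealing on a finite set. Livingstone, Vasdekis and Zanella [12] showed that a spectral gap of the Metropolis–Hastings chain passes to locally balanced processes with non-decreasing balancing function, and conversely when that function is bounded. In our problem pointwise comparison loses a factor $\sup\lambda^{k-1}$. This factor typically grows exponentially as the temperature falls, and it is infinite for a continuous Strauss process.

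The bounds below do not involve the size of $\lambda$. Assume local stability, divide object space into $M$ cells so that only adjacent cells interact, and write $\tau_k$ for the relaxation time. With constants that depend only on local geometry, and on the bound on the number of objects per cell where one is assumed, we prove the following.

* $\tau_1\le C(1+\tau_0)$ (Theorem 5).
* If the number of objects per cell is bounded and the density is inhibitory, then $\tau_1\le C(1+\tau_k)$ for all $k$ (Theorem 7).
* If the number of objects per cell is bounded, $0<k<1$ and $\tau_1\ge C$, then $(M\tau_1)^{\min(k,1-k)}\le CM\tau_k$ (Theorem 8). This is sharp up to the constant (Theorem 9).

Conversely, for $k<1$ the time $\tau_k$ cannot be bounded by any function of $\tau_1$.

The main difficulty is to obtain constants that are free of both the temperature and $M$. We start from the Bochner identity of Kondratiev and Lytvynov [10] and Boudou et al. [1]. Its usual applications require the terms from interacting moves to be small. Here they may be arbitrarily large, and we control them by grouping the cells into clusters that depend on the configuration.

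Section 1 fixes notation and section 2 contains the cluster argument. The lower bounds are proved in section 3 and examples are given in section 4. Section 5 draws the consequences for annealing, and section 6 discusses the scope of the results.

## 1 Preliminaries

Here we describe the models and the samplers to be compared.

### 1.1 Notation

Object space $U$ is either a bounded Borel subset of $\mathbb R^d$ with Lebesgue measure $\nu$, or a finite set with counting measure $\nu$. A configuration $x$ is a finite subset of $U$, with $n(x)$ elements. We abbreviate $x\cup\{u\}$ and $x\setminus\{u\}$ to $x+u$ and $x-u$.

The target distribution $\pi$ has a density $p$ with respect to the Poisson process, or with respect to counting measure if $U$ is finite. The symbols $\mathbb E$, $\operatorname{Var}$ and $\|\cdot\|$ denote mean, variance and $L^2$ norm under $\pi$. We assume that $K=\{p>0\}$ is closed under taking subsets. For $x\in K$ put
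$$\lambda(x,u)=p(x+u)/p(x)\quad(u\notin x),\qquad \lambda(x,u)=0\quad(u\in x).$$
As in [11, Corollary 7], $\lambda$ is assumed bounded (*local stability*), but the bound never enters our estimates. We will often use the Georgii–Nguyen–Zessin formula: for $\Phi\ge0$,
$$\mathbb E\sum_{u\in z}\Phi(z-u,u)=\mathbb E\int_U \Phi(x,u)\,\lambda(x,u)\,\nu(du).\tag{1}$$

Fix a measurable partition of $U$ into *cells* $U_1,\dots,U_M$, and a graph on $\{1,\dots,M\}$ with degrees at most $\Delta$. Write $|i-j|$ for the graph distance, $B_j=\{i:|i-j|\le3\}$ and $U_B=\bigcup_{i\in B}U_i$.

**Definition 1** *A function $b(x,u)$ on $K\times U$ is* **local** *if, for $u\in U_i$, it depends on $x$ only through the objects in cells at distance at most 1 from $i$. The density $p$ is* **inhibitory** *if $\lambda(z,u)\le\lambda(x,u)$ whenever $x\subseteq z\in K$.*

**Throughout, $\lambda$ is assumed to be local.** Put $v=\max_i\nu(U_i)$. The model is *locally bounded* if, for some $N\ge1$, no configuration in $K$ has more than $N$ objects in one cell. In that case we put $r=v+N$. Unless stated otherwise, $C$ is a constant that depends only on $\Delta$ and may change from line to line.

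### 1.2 Posterior distributions

In the blur-free independent noise models of [11], an object $u$ covers a set of pixels $R(u)$, and the silhouette of $x$ is $S(x)=\bigcup_{u\in x}R(u)$. For a prior density $p_0$, the posterior at temperature $H$ is
$$p(x)\propto\Big\{p_0(x)\exp\sum_{t\in S(x)}h_t\Big\}^{1/H}.\tag{2}$$
The score $h_t$ is the log likelihood ratio of foreground to background at pixel $t$. Under Gaussian noise the scores can be any real numbers. The Strauss prior is $p_0(x)\propto\beta^{n(x)}\gamma^{s(x)}$, where $s(x)$ counts overlapping pairs.

Suppose the objects are planar and of bounded diameter, and that under $p_0$ only overlapping objects interact. Grouping objects by location into squares of a suitable fixed side makes $\lambda$ local with $\Delta=8$, whatever the data, the temperature and the image size. Models of unbounded range are covered by taking a single cell.

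Density (2) is inhibitory if $p_0$ is inhibitory and the pixels that can be covered twice have non-negative scores. For the hard core prior ($\gamma=0$) this holds for all data. In contrast, two objects that share a pixel of sufficiently negative score attract each other.

### 1.3 Spatial birth-and-death processes

Let $b(x,u)\ge0$ be a birth rate that vanishes wherever $\lambda$ does. Detailed balance then prescribes the rate $b(x,u)/\lambda(x,u)$ for the death $x+u\to x$. The Dirichlet form and the relaxation time (inverse spectral gap) of this sampler are
$$\mathcal E_b(f)=\mathbb E\int_U b(x,u)\,\{f(x+u)-f(x)\}^2\,\nu(du),\qquad \tau_b=\sup_f\frac{\operatorname{Var}f}{\mathcal E_b(f)}.$$
The supremum is over bounded measurable $f$ of positive variance.

The family of [11] has $b=\lambda^k$, with $0^0=0$, and we then write $\mathcal E_k$ and $\tau_k$. For a set of cells $B$ put
$$\mathcal E_1^B(f)=\mathbb E\sum_{u\in z\cap U_B}\{f(z)-f(z-u)\}^2=\mathbb E\int_{U_B}\lambda(x,u)\{f(x+u)-f(x)\}^2\,\nu(du).$$
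The two expressions agree by (1). Note that $\sum_j\mathcal E_1^{B_j}\le C\mathcal E_1$.

## 2 Smoothing by a process with unbounded rates

A function with small $\mathcal E_1$ can have very large $\mathcal E_k$. This section shows how to modify such a function so that it becomes a good test function for another sampler.

### 2.1 Definitions

Let $\phi,\psi\ge0$ be local functions, with $\phi=0$ wherever $\lambda=0$. Define a kernel that acts in cell $i$ by
$$q_i(z,\cdot)=\int_{U_i}\phi(z,u)\,\delta_{z+u}\,\nu(du)+\sum_{u\in z\cap U_i}\psi(z-u,u)\,\delta_{z-u},$$
and assume that
$$q_i(z,K)\le1\quad\text{for all } i \text{ and all } z\in K.\tag{3}$$
Let $q_i^*$ be the kernel of the same form with birth rate $\psi\lambda$ and death rate $\phi/\lambda$. These rates are local too, and by (1)
$$\pi(dx)\,q_i(x,dz)=\pi(dz)\,q_i^*(z,dx).\tag{4}$$
The total rate $Q_i(z)=q_i^*(z,K)$ is finite and has mean at most 1, but it may be arbitrarily large.

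The kernel $\sum_i(q_i+q_i^*)$ defines the sampler with birth rate $\phi+\psi\lambda$. Denote its generator by $L$, its Dirichlet form by $\mathcal E_q$ and its relaxation time by $\tau_q$. By (4), for bounded $f$ and $g$,
$$-\mathbb E[fLg]=\mathcal E_q(f,g)=\sum_i\mathbb E\int\{f(x)-f(z)\}\{g(x)-g(z)\}\,q_i^*(z,dx).\tag{5}$$

Fix a bounded $g$ and define
$$F_i(z)=\int\{g(x)-g(z)\}\,q_i(z,dx),\qquad G_i(z)=\int\{g(x)-g(z)\}\,q^*_i(z,dx),$$
$$\Gamma_i(z)=\int\{g(x)-g(z)\}^2q_i^*(z,dx),\qquad Z_{ij}=Q_iQ_j\Big(\frac{G_i}{Q_i}-\frac{G_j}{Q_j}\Big)^2,$$
with $Z_{ij}=0$ if $Q_iQ_j=0$. Put $L_ig=F_i+G_i$ and $e_i=\mathbb E\,\Gamma_i$. Then $Lg=\sum_iL_ig$ and $\sum_ie_i=\mathcal E_q(g)$. Moreover
$$\mathbb E F_i^2\le e_i,\qquad G_i^2\le Q_i\Gamma_i,\qquad G_iG_j\ge-\tfrac14Z_{ij}.\tag{6}$$
The first two inequalities follow from Cauchy–Schwarz, (3) and (4). The third is the inequality $4ab\ge-(a-b)^2$.

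The first assertion of the next lemma is the Bochner identity [1, Lemma 2.1].

**Lemma 1** *If $|i-j|\ge2$, then $W_{ij}:=\mathbb E[L_ig\,L_jg]$ is finite and non-negative, and*
$$\mathbb E[Q_iF_j^2]\le2e_j+2W_{ij},\qquad \mathbb E Z_{ij}\le2(e_i+e_j).$$

**Proof:** Consider the measure $\sigma=\pi(dx)\,q_i(x,dx^i)\,q_j(x,dx^j)$, which has mass at most 1. Let $x^{ij}$ be the result of making both changes to $x$. A change in one of the two cells does not affect the rates in the other. So by (4), $\sigma$ can also be written as
$$\pi(dx^i)\,q_i^*(x^i,dx)\,q_j(x^i,dx^{ij})\qquad\text{or as}\qquad \pi(dx^{ij})\,q_i^*(x^{ij},dx^j)\,q_j^*(x^{ij},dx^i).$$
Put $s=g(x^i)-g(x)$, $t=g(x^j)-g(x)$ and $w=g(x^{ij})-g(x^i)-g(x^j)+g(x)$. Then
$$\mathbb E F_iF_j=\sigma[st],\qquad \mathbb E G_iF_j=-\sigma[s(t+w)],$$
$$\mathbb E F_iG_j=-\sigma[(s+w)t],\qquad \mathbb E G_iG_j=\sigma[(s+w)(t+w)],$$
and all these integrals converge absolutely. Their sum is $W_{ij}=\sigma[w^2]$.

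By (3), $\sigma[s^2]\le e_i$ and $\sigma[t^2]\le e_j$. Cauchy–Schwarz gives $\mathbb E[Q_iF_j^2]\le\sigma[(t+w)^2]$ and
$$\mathbb E Z_{ij}\le\sigma\big[\{(s+w)-(t+w)\}^2\big]=\sigma[(s-t)^2].$$
Both bounds follow. □

### 2.2 Clusters

Large values of $G_i$ in nearby cells can cancel in $Lg$. We therefore estimate sums of the $G_i$ over suitable groups of cells.

**Definition 2** *An edge $\{i,j\}$ of the cell graph is* **dominated** *at $z$ if some cell $l$ satisfies*
$$2\le|l-i|\le4,\qquad 2\le|l-j|\le4,\qquad Q_l(z)\ge\max\{Q_i(z),Q_j(z)\}.$$
*The* **clusters** *at $z$ are the connected components that remain after all dominated edges are deleted.*

**Lemma 2** *Two cells in the same cluster are at distance at most 3.*

**Proof:** Define the distance between two edges as the least distance between their endpoints. If it equals 2, the endpoint with the largest $Q$ among the four dominates the other edge. So no two undominated edges are at distance 2.

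Along a chain of edges in which consecutive members share an endpoint, the distance to the first edge grows by at most 1 per step. Hence any two undominated edges of one cluster are at distance at most 1. □

For a cluster $c$ write $G_c=\sum_{i\in c}G_i$. Sums over $c$ run over the clusters at the current configuration.

**Lemma 3** *If $g$ and $Lg$ are bounded, then*
$$\mathbb E\sum_cG_c^2\le2\|Lg\|^2+C\mathcal E_q(g).$$

**Proof:** With sums over ordered pairs,
$$(Lg)^2=\sum_{|i-j|\ge4}L_ig\,L_jg+\sum_{|i-j|\le3}G_iG_j+2\sum_jF_j\sum_{i\in B_j}G_i+\sum_{|i-j|\le3}F_iF_j.\tag{7}$$
The last sum is at least $-C\sum_jF_j^2$.

Consider the second sum. By Lemma 2 it contains all pairs within a cluster, and these contribute $\sum_cG_c^2$. Every other pair contributes at least $-Z_{ij}/4$, by (6). Such a pair either is at distance 2 or 3, or is an edge dominated by some cell $l$. In the latter case $Q_l\ge\max(Q_i,Q_j)$ gives $Z_{ij}\le2Z_{il}+2Z_{jl}$. Therefore
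$$\sum_{|i-j|\le3}G_iG_j\ge\sum_cG_c^2-C\sum_{2\le|i-j|\le4}Z_{ij}.$$

In the third sum we complete the clusters that meet $B_j$:
$$\sum_{i\in B_j}G_i=\sum_{c:\,c\cap B_j\ne\emptyset}G_c-\sum_{i\in O_j}G_i .$$
By Lemma 2, each $i\in O_j$ satisfies $4\le|i-j|\le6$. Now use
$$2|F_jG_c|\le\eta G_c^2+F_j^2/\eta,\qquad 2|F_jG_i|\le\tfrac12Q_iF_j^2+2\Gamma_i,$$
where the second inequality comes from (6). A cluster meets at most $C$ of the sets $B_j$. So $\eta=\eta(\Delta)$ can be chosen to make the terms $\eta G_c^2$ add up to at most $\frac12\sum_cG_c^2$.

Substitution in (7) gives the pointwise bound
$$\tfrac12\sum_cG_c^2\le(Lg)^2-\sum_{|i-j|\ge4}L_ig\,L_jg+\tfrac12\sum_{4\le|i-j|\le6}Q_iF_j^2+C\sum_{2\le|i-j|\le4}Z_{ij}+C\sum_i(F_i^2+\Gamma_i).$$
Take expectations and apply Lemma 1. The second and third terms on the right together contribute at most
$$-\sum_{|i-j|\ge4}W_{ij}+\sum_{4\le|i-j|\le6}(e_j+W_{ij})\le C\mathcal E_q(g).$$
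The last two terms also contribute at most $C\mathcal E_q(g)$. □

### 2.3 The smoothing theorem

For a bounded function $f$ and a non-zero finite measure $\mu$ on $K$, put
$$V_f(\mu)=\min_{a\in\mathbb R}\int(f-a)^2d\mu=\frac1{2\mu(K)}\iint\{f(x)-f(x')\}^2\mu(dx)\,\mu(dx').\tag{8}$$
This quantity increases with $\mu$. For a set of cells $B$ define
$$\mu_B^z=\delta_z+\sum_{i\in B}q_i^*(z,\cdot).$$

**Theorem 4** *For every bounded $f$ there is a bounded $g$ such that*
$$\|f-g\|^2+\mathcal E_q(g)\le C\sum_j\mathbb E\,V_f(\mu^z_{B_j}).\tag{9}$$
*In particular, if the right hand side is at most $C\mathcal E_1(f)$ for all $f$, then $\tau_1\le C(1+\tau_q)$.*

**Proof:** Let $g$ be a bounded solution of $g-Lg=f$. To construct one we may add a constant and assume $f\ge0$. With $\bar q=\sum_i(q_i+q_i^*)$, iterate the map $g\mapsto(f+\bar qg)/(1+\bar q1)$ starting from 0. The iterates increase and are bounded by $\sup f$, and their limit is a solution.

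Since $Lg=g-f$, formula (5) gives
$$X:=\|f-g\|^2+\mathcal E_q(g)=\mathcal E_q(f,g)<\infty.$$
In the expression (5) for $\mathcal E_q(f,g)$, group the cells into the clusters at $z$. If $a$ is the mean of $f$ under the normalized $\mu_c^z$, then cluster $c$ contributes
$$\{a-f(z)\}\,G_c+\sum_{i\in c}\int\{f(x)-a\}\{g(x)-g(z)\}\,q_i^*(z,dx)\le V_f(\mu_c^z)^{1/2}\Big(G_c^2+\sum_{i\in c}\Gamma_i\Big)^{1/2}.$$
By Cauchy–Schwarz and Lemma 3,
$$X\le\Big(\mathbb E\sum_cV_f(\mu_c^z)\Big)^{1/2}(CX)^{1/2}.$$
By Lemma 2 a cluster $c$ is contained in $B_j$ for any $j\in c$. Hence $\sum_cV_f(\mu_c^z)\le\sum_jV_f(\mu^z_{B_j})$, which proves (9).

The last assertion follows from
$$(\operatorname{Var}f)^{1/2}\le\|f-g\|+\{\tau_q\mathcal E_q(g)\}^{1/2}\le\{(1+\tau_q)X\}^{1/2}.\qquad\square$$

## 3 Lower bounds on the relaxation time

Theorem 4 reduces each comparison to an estimate in a bounded number of cells. We apply it with three choices of $\phi$ and $\psi$.

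### 3.1 Bounded birth rates

**Theorem 5** *Let $b$ be a local birth rate, and let $v_b>0$ satisfy $\int_{U_i}b(x,u)\,\nu(du)\le v_b$ for all $i$ and $x$. Then*
$$\tau_1\le C(1+v_b\tau_b).$$
*In particular $\tau_1\le C(1+v\tau_0)$.*

The number of objects need not be bounded, and $b$ may depend on the data and the temperature.

The idea of the proof is that a birth followed at once by the death of a nearby object amounts to a swap. The constant death rate process can make the same swap by deleting first. Rerouting transitions in this way is standard [4]; for swaps as explicit moves see Huber [8].

**Proof:** Take $\phi=b/v_b$ and $\psi=0$, so that $\tau_q=v_b\tau_b$. Then
$$\mu_B^z=\delta_z+\sum_{u\in z\cap U_B}d_u\,\delta_{z-u},\qquad d_u=\frac{\phi(z-u,u)}{\lambda(z-u,u)}.$$
If $z\cap U_B$ is empty, then $V_f(\mu_B^z)=0$. Otherwise let $u^*$ maximize $d_u$, and take $a=f(z-u^*)$ in (8). For $u\neq u^*$ we have $z-u-u^*\in K$ and
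$$d_u\{f(z-u)-a\}^2\le2d_u\{f(z-u)-f(z-u-u^*)\}^2+2d_{u^*}\{f(z-u^*)-f(z-u-u^*)\}^2 .$$
Hence, with $u$ and $w$ ranging over $z\cap U_B$,
$$V_f(\mu_B^z)\le\sum_u\{f(z)-f(z-u)\}^2+2\sum_ud_u\sum_{w\ne u}\{f(z-u)-f(z-u-w)\}^2 .$$
By (1) and (3), the double sum has mean
$$\mathbb E\Big[\int_{U_B}\phi(x,u)\,\nu(du)\sum_{w\in x\cap U_B}\{f(x)-f(x-w)\}^2\Big]\le|B|\,\mathcal E_1^B(f).$$
Thus
$$\mathbb E\,V_f(\mu_B^z)\le(1+2|B|)\,\mathcal E_1^B(f),\tag{10}$$
and Theorem 4 applies. □

**Corollary 6** *If $U$ is finite and $p>0$ everywhere, then also $\tau_0\le C(1+v\tau_1)$.*

**Proof:** The density $\tilde p(x)=p(U\setminus x)$ again has a local conditional intensity. In $\mathcal E_k$ the pair $\{x,x+u\}$ has weight $p(x)^{1-k}p(x+u)^k$. So the relaxation times for $\tilde p$ satisfy
$$\tilde\tau_k=\tau_{1-k}.\tag{11}$$
Now apply Theorem 5 to $\tilde p$. □

For a positive binary Markov random field on a graph of bounded degree, $1+\tau_0$ and $1+\tau_1$ therefore agree up to a constant factor, however strong the interaction.

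### 3.2 Inhibition

**Theorem 7** *Let the model be locally bounded and inhibitory. Then every birth rate $b\le1+\lambda$ satisfies*
$$\tau_1\le C(1+r\tau_b).$$
*In particular $\tau_1\le C(1+r\tau_k)$ for all $k\in[0,1]$.*

**Proof:** Take $\phi=1\{\lambda>0\}/r$ and $\psi=1/r$. Then (3) holds, and $r\mathcal E_q=\mathcal E_0+\mathcal E_1\ge\mathcal E_b$, so $\tau_q\le r\tau_b$.

Write $\mu_B^z=\delta_z+\mu^-+\mu^+$, where
$$\mu^-=\frac1r\sum_{u\in z\cap U_B}\frac{\delta_{z-u}}{\lambda(z-u,u)},\qquad \mu^+=\frac1r\int_{U_B}\lambda(z,w)\,\delta_{z+w}\,\nu(dw).$$
By the second expression in (8),
$$V_f(\mu_B^z)\le V_f(\delta_z+\mu^-)+V_f(\delta_z+\mu^+)+\frac1{\mu_B^z(K)}\iint\{f(x)-f(x')\}^2\mu^-(dx)\,\mu^+(dx').$$
The mean of the first term is bounded by (10). The mean of the second is at most $\mathcal E_1^B(f)$, as one sees by taking $a=f(z)$.

In the third term, bound $\mu_B^z(K)$ below by $1+1/\{r\lambda(z-u,u)\}$ in the summand for $u$, and apply (1). Since $r\ge1$, the mean of this term is at most
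$$\frac1r\,\mathbb E\iint_{U_B\times U_B}\omega\,\{f(x+u+w)-f(x)\}^2\,\nu(du)\,\nu(dw),\tag{12}$$
where $\omega=\min\{1,\lambda(x,u)\}\,\lambda(x+u,w)$, read as 0 if $\lambda(x,u)=0$.

Inhibition gives $\omega\le\lambda(x,w)$. When $\omega>0$ we also have
$$\omega\le\frac{p(x+u+w)}{p(x)}=\lambda(x,w)\,\lambda(x+w,u).$$
Passing through $x+w$, we bound the integrand in (12) by
$$2\lambda(x,w)\{f(x+w)-f(x)\}^2+2\lambda(x,w)\lambda(x+w,u)\{f(x+w+u)-f(x+w)\}^2 .$$
The first part integrates to at most $2v|B|\mathcal E_1^B(f)$. By (1) in the variable $w$, the second integrates to at most $2N|B|\mathcal E_1^B(f)$. So (12) is at most $2|B|\mathcal E_1^B(f)$, and Theorem 4 applies. □

### 3.3 General interactions

From now on $\kappa=\min(k,1-k)$.

**Theorem 8** *Let the model be locally bounded. There is a constant $C'$, depending only on $\Delta$ and $r$, such that if $\tau_1\ge C'$ then*
$$(M\tau_1)^\kappa\le C'M\tau_k\qquad\text{for all }0<k<1.$$

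**Proof:** Let $f$ be bounded, with mean 0, variance 1 and $\mathcal E_1(f)\le\theta$, where $0<\theta\le1$. Put $\epsilon=\theta/M$ and take
$$\phi=\frac{\min(1,\lambda)+\epsilon\,1\{\lambda>0\}}{2r},\qquad\psi=\frac{\epsilon}{2r}.$$
Then (3) holds, and
$$\mu_B^z\le\delta_z+\sum_{u\in z\cap U_B}\delta_{z-u}+\epsilon\rho^z,\qquad \rho^z=\sum_{u\in z\cap U_B}\frac{\delta_{z-u}}{\lambda(z-u,u)}+\int_{U_B}\lambda(z,w)\,\delta_{z+w}\,\nu(dw).$$

Let $a(z)$ be the mean of $f$ under the normalization of $\delta_z+\rho^z$. This probability measure gives mass at most 1 to each $z-u$, and density at most $\lambda(z,w)$ to $z+w$. By Jensen's inequality, $\|a-f\|^2\le2\mathcal E_1^B(f)$. It follows that
$$\mathbb E\sum_{u\in z\cap U_B}\{f(z-u)-a(z)\}^2\le(2+4N|B|)\,\mathcal E_1^B(f).$$
Since $a(z)$ attains the minimum in $V_f(\delta_z+\rho^z)$, formula (1) gives
$$\mathbb E\int\{f-a(z)\}^2d\rho^z\le\mathbb E\Big[f(z)^2+\int f^2d\rho^z\Big]\le1+r|B| .$$
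Use $a(z)$ in (8), sum over $B=B_j$, and recall that $\epsilon M=\theta$. Theorem 4 yields a bounded $g$ with
$$\|f-g\|^2+\mathcal E_q(g)\le C_1\theta,\qquad C_1=C_1(\Delta,r)\ge1.$$

For $\lambda>0$ we have
$$\epsilon^{1-\kappa}\lambda^k\le\min(1,\lambda)^\kappa\{\epsilon(1+\lambda)\}^{1-\kappa}\le\min(1,\lambda)+\epsilon(1+\lambda)=2r(\phi+\psi\lambda).$$
Hence $\mathcal E_k(g)\le2rC_1\theta^\kappa M^{1-\kappa}$. If $C_1\theta\le\frac14$, then $\operatorname{Var}g\ge\frac14$, and so
$$M\tau_k\ge\frac{(M/\theta)^\kappa}{8rC_1}.$$
Take $C'=8rC_1$. When $\tau_1\ge C'$ we may let $\theta$ decrease to $1/\tau_1$, which completes the proof. □

## 4 Examples

Both examples are posterior distributions of the form (2), with a Strauss prior and Gaussian noise.

### 4.1 A row of overlapping objects

Let $U=\{u_1,\dots,u_M\}$, and let $R(u_j)=\{2j-1,2j,2j+1\}$ in a single row of pixels. Each object is its own cell, so we may take $\Delta=r=2$. Fix a Strauss prior with $\beta>0$ and $0<\gamma\le1$.

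**Theorem 9** *For every $0<k<1$ and $M\ge2$ there is a data image such that, at all temperatures $H\le1$,*
$$M\tau_1\ge\tfrac14e^{1/H},\qquad M\tau_k\le2e^{\kappa/H}.$$

Consequently $M\tau_k\le4(M\tau_1)^\kappa$, so Theorem 8 is sharp in $\tau_1$ and $M$ jointly. At $H=\kappa/\log M$ we obtain
$$\tau_k\le2,\qquad \tau_1\ge \tfrac14M^{1/\kappa-1}.$$
Hence Theorem 5 does not extend to any $0<k<1$, and inhibition cannot be dropped from Theorem 7.

**Proof:** Give every odd pixel the score $-\zeta$, and pixel $2j$ the score $\xi_j$. Then
$$\sum_{t\in S(x)}h_t=\sum_{u_j\in x}(\xi_j-2\zeta)+\zeta s(x).$$
So every density proportional to $\exp\{(\sum_{u_j\in x}\alpha_j+Js(x))/H\}$ is of the form (2). This class is closed under $p\mapsto\tilde p$.

Consider
$$p(x)\propto\epsilon^{\,n(x)-Js(x)},\qquad\epsilon=e^{-1/H},\qquad J=\frac{1+\log(2M^2)}{\kappa}>4.$$
We will show that for this density
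$$\tau_0\ge\frac1{4M\epsilon},\qquad\tau_1\ge\frac1{4M\epsilon},\qquad\tau_\kappa\le\frac2{M\epsilon^\kappa}.\tag{13}$$
The theorem then holds for $p$ if $k\le\frac12$, and by (11) for $\tilde p$ if $k>\frac12$.

*Lower bounds.* The set $A=\{x:s(x)=0\}$ has unnormalized mass at most $2^M$. The full configuration $U$ has unnormalized mass at least $e^M$. Thus $\pi(\{\emptyset\})\le\pi(A)\le\frac12$.

From $x\in A$ at most $2n(x)$ births lead out of $A$, and no death does. Therefore
$$\mathcal E_0(1_A)\le2\,\mathbb E[n1_A]\le2M\epsilon\,\pi(A),\qquad \mathcal E_1(1_{\{\emptyset\}})=M\epsilon\,\pi(\{\emptyset\}).$$
These give the first two bounds in (13).

*Upper bound.* Let $L_\kappa$ be the generator for exponent $\kappa$. Put $\chi(x)=M-n(x)$ for $x\ne\emptyset$, and $\chi(\emptyset)=2M-1$. Then $L_\kappa\chi(\emptyset)=-M^2\epsilon^\kappa$.

If $x$ is neither empty nor full, some absent object overlaps a present one. Its birth lowers $\chi$ by 1 and has rate at least
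$$\epsilon^{\kappa(1-J)}=(2M^2)^{1/H}\epsilon^{\kappa-1}\ge2M^2\epsilon^{\kappa-1}.$$
Other births also lower $\chi$. Deaths have total rate at most $M\epsilon^{\kappa-1}$, and each raises $\chi$ by at most $M$. Hence $L_\kappa\chi\le-M^2\epsilon^\kappa$ at every $x\ne U$.

Now let $f(U)=0$, and set $f^2/\chi=0$ at $U$. For any two states,
$$\{f(x)-f(z)\}^2\ge\{\chi(x)-\chi(z)\}\Big\{\frac{f^2}{\chi}(x)-\frac{f^2}{\chi}(z)\Big\}.$$
Summation over the transitions gives
$$\mathcal E_\kappa(f)\ge-\mathbb E\Big[\frac{f^2}{\chi}L_\kappa\chi\Big]\ge\frac{M\epsilon^\kappa}2\,\mathbb E f^2\ge\frac{M\epsilon^\kappa}2\operatorname{Var}f,$$
which is the last bound in (13). □

### 4.2 Two competing objects

Let $U=\{u_1,u_2\}$ consist of two overlapping objects, with a hard core prior. Choose the data so that $\lambda(\emptyset,u_1)=\lambda(\emptyset,u_2)=\ell=e^{1/H}$. The model is inhibitory and has three states. The non-zero eigenvalues of minus the generator are $\ell^{k-1}$ and $\ell^{k-1}+2\ell^k$, so
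$$\tau_k=e^{(1-k)/H}.$$
Here $\tau_1=1$ at all temperatures, while $\tau_k\to\infty$ as $H\to0$ for each $k<1$.

## 5 Stochastic annealing

In this section $U$ is finite, $K$ has at least two elements, and $p$ is the tempered posterior (2). We translate the bounds into statements about cooling schedules.

As in [11], a schedule $H(t)$ is a non-increasing step function with finitely many steps in bounded intervals. Let $P_{st}$ be the transition matrices of the annealing process on $K$. We say that annealing *succeeds* if, for all $s\geq0$ and $x\in K$, the law $P_{st}(x,\cdot)$ converges as $t\to\infty$ to the uniform distribution on the MAP solutions.

The next lemma adapts results of Hajek [6] and Holley and Stroock [7] to the present rates. A proof is given in the Appendix.

**Lemma 10** *The limit $c_k=\lim_{H\to0}H\log(1+\tau_k)$ exists and is finite. Suppose that $H(t)\log t\to c\in(0,\infty)$. Then annealing with exponent $k$ succeeds if $c>c_k$, and does not succeed if $c<c_k$.*

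**Corollary 11** *On a finite object space the critical cooling constants have the following properties.*

(i) *$c_0\ge c_1$, with equality if the posterior is everywhere positive.*

(ii) *If the posterior is inhibitory, then $c_k\ge c_1$ for all $k$.*

(iii) *For $0<k<1$ we have $c_k\ge\min(k,1-k)\,c_1$. For each such $k$, some Strauss posterior has $c_1=1$ and $c_k=\min(k,1-k)$.*

(iv) *Some hard core posterior has $c_k=1-k$ for all $k\in[0,1]$.*

**Proof:** Locality and inhibition do not depend on $H$, and neither do the constants of section 3. Let $H\to0$ in Theorem 5 and Corollary 6 for (i), in Theorem 7 for (ii), in Theorems 8 and 9 for (iii), and in §4.2 for (iv). □

## 6 Discussion

For locally bounded models, $k=1$ is the only member of the family that is never more than polynomially slower than the others, and under inhibition it is optimal up to constants. This supports the recommendation in [11, 15]. Attraction, which the data can create even under an inhibitory prior, leaves room for improvement. For example, $k=\frac12$ can halve the critical cooling constant, and it can do no more.

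Our bounds are in the time scale of the process and do not account for the cost of evaluating the rates. In equilibrium the constant death rate process makes $2\,\mathbb E n$ transitions per unit time. For $k=0$ the number is $2\nu(U)$, if $U$ is continuous and $p>0$. In that case, and for cells of equal measure, Theorem 5 shows that the mean numbers $n_k$ of transitions per relaxation time satisfy
$$n_1\le C\,\frac{\mathbb E n}{M}\,(M+n_0).$$
So counting transitions introduces only the mean number of objects per cell.

We have not compared total variation mixing times at fixed temperature, and we have not optimized the dependence on $\Delta$.

## Appendix

We prove Lemma 10. Write $p\propto e^{-E/H}$ on $K$, with $\min E=0$. Give each transition $\{x,x+u\}$ the height $(1-k)E(x)+kE(x+u)$.

For a non-empty proper subset $A$ of $K$, let $D(A)$ be the least height of a transition leaving $A$, minus $\min_AE$. Define $c_k$ as the maximum of 0 and of the numbers $D(A)$, over all $A$ whose complement contains a MAP solution.

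### The relaxation time

Indicator test functions give $\liminf H\log(1+\tau_k)\ge c_k$.

For the converse, fix a MAP solution $x^*$. Each $x$ is joined to $x^*$ by a path whose heights are at most $E(x)+c_k$. Otherwise the set reachable from $x$ along such paths would have $D>c_k$. Cauchy–Schwarz along these paths gives
$$\operatorname{Var}f\le\mathbb E\{f-f(x^*)\}^2\le|K|^2e^{c_k/H}\mathcal E_k(f).$$
Hence $H\log(1+\tau_k)\to c_k$.

### Slow cooling

Let $c>c_k$ and $0\le f\le1$. For $s\le t$ put
$$Y(s)=\min_a\sum_xe^{-E(x)/H(s)}\{P_{st}f(x)-a\}^2,$$
so that $Y(t)\le|K|$. As $s$ decreases, $Y$ decays at exponential rate at least $2/\tau_k$ while $H$ is constant. Across a step it is multiplied by at most $e^{\delta\max E}$, where $\delta$ is the jump of $1/H$. Therefore
$$Y(s)\le|K|\exp\Big\{\frac{\max E}{H(t)}-2\int_s^t\frac{ds'}{\tau_k(H(s'))}\Big\}.$$
This tends to 0 as $t\to\infty$, because $\tau_k(H(t))\le t^{c_k/c+o(1)}$. So the Dobrushin coefficient of $P_{st}$ tends to 0 for every $s$.

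By [11, Lemma 9], the tempered posteriors have summable increments in total variation and converge to the uniform distribution on the MAP solutions. By [11, Theorem 3], these properties together with the vanishing Dobrushin coefficients imply that annealing succeeds.

### Fast cooling

Let $c<c_k$, and choose $A$ attaining the maximum in the definition of $c_k$. Put $w_s=\exp\{-(E-\min_AE)/H(s)\}$ on $A$. The flux $\Phi(s)$ out of $A$ under $w_s$ is at most a constant times $e^{-D(A)/H(s)}$, so it is integrable.

Let $\alpha_s(x)$ be the probability of leaving $A$ during $[s,t]$, starting from $x$, and put $Y(s)=\sum_{x\in A}w_s(x)\alpha_s(x)$. Then $Y(t)=0$. As $s$ decreases, the backward equation and detailed balance show that $Y$ grows at rate at most $\Phi(s)$ while $H$ is constant. Across a step it grows by at most the jump of $w_s(A)$. Hence
$$Y(s)\le\int_s^\infty\Phi(s')\,ds'+w_s(A)-w_\infty(A),$$
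and the right hand side tends to 0 as $s\to\infty$.

A minimizer of $E$ on $A$ has weight 1. Started there at a sufficiently late time, the process therefore stays in $A$ forever with probability at least $\frac34$. The same argument applies to $K\setminus A$, since $D(K\setminus A)\ge D(A)$. The two initial states cannot lead to the same limit distribution, so annealing does not succeed. □
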